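# How Sparse Can a Uniquely Equivariant Layer Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a group acts regularly on $n$ units, the sparse design of Ravanbakhsh, Schneider and Póczos gives a layer with exactly that symmetry from $O(\log n)$ edge orbits, or *taps*. We show that no polylogarithmic bound holds for general transitive actions. We construct explicit metabelian groups for which a uniquely equivariant convolution exists, but every such convolution has $\exp(\Omega((\log\log n)^2/\log\log\log n))$ taps. Conversely, if a transitive action has a uniquely equivariant layer, it has one with $O(\min\{d,n^{1/3}\}\log n)$ taps, where $d$ is the largest valency of a tap. Every lower bound on taps yields a two-server private information retrieval protocol, and a polynomial bound would yield logarithmic communication. Finally, under the exponential time hypothesis, the sparsest design cannot be found in quasi-polynomial time.

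---

A convolution does not need a large filter to have the right symmetry. A few taps already make it commute with translations and with no other permutation. Ravanbakhsh et al. (2017) call this property *unique equivariance* and give two ways of tying parameters. Their dense design gives a parameter to every orbit of edges, and attains unique equivariance whenever any layer does. Their sparse design keeps one edge orbit per generator for each pair of unit orbits, but its uniqueness guarantee assumes a semi-regular action. This leaves a natural question: **if an action has a uniquely equivariant layer, does it have one with few taps?**

Later work on these layers has mostly studied approximation power (e.g., Maron et al., 2019; Ravanbakhsh, 2020). In combinatorics, the symmetry groups of square layers are the 2-closed groups of Wielandt (1969). The closest results count the *colors* needed to describe such a group, where one color may cover many edge orbits. Babai (1980) treats regular groups, and Bamberg et al. (2023) give 2-closed groups that no single digraph describes. Sutherland (2026) shows that $2d+3$ off-diagonal colors suffice for transitive groups of valency at most $d\ge2$. Merging orbits into one color does not remove their connections, so these upper bounds do not limit the number of taps. Babai et al. (1991) do count edge orbits, but for an abstract group whose action may be chosen freely. For a prescribed transitive action, we know of no earlier superlogarithmic lower bound.

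Our approach is to read a tap as a parity check with two queries. The lower bound uses the low-degree representation of OR modulo 6 due to Barrington et al. (1994), in the form given by Grolmusz (2000). The same polynomials underlie the codes of Efremenko (2012) and the retrieval protocol of Dvir & Gopi (2016). Retrieval protocols with group structure were studied by Razborov & Yekhanin (2007). Our upper bound adapts arguments of Katz & Trevisan (2000) and Kerenidis & de Wolf (2004), which Wehner & de Wolf (2005) combined for retrieval. The *new* ingredients are a group in which each of superpolylogarithmically many checks is irreplaceable, and a reduction that turns any transitive action into a code.

Section 1 defines the number of taps. Section 2 constructs the example. Section 3 gives the upper bound, the connection to retrieval, and the hardness result. Proofs and background are in the Appendix. Throughout, $\log$ is to base 2.

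## 1 Taps and Unique Equivariance

Let $\mathbb N$ and $\mathbb M$ index the $N$ inputs and $M$ outputs of a layer $\phi(\mathbf x)=\sigma(W\mathbf x)$, where $\sigma$ is strictly monotonic. Put $n=\max\{N,M\}$ and assume $n\ge2$. The layer is equivariant to a pair of permutations in $S_{\mathbb N}\times S_{\mathbb M}$ iff that pair preserves $W$. It is **uniquely $G$-equivariant** if these pairs form exactly the group $G$.

**Definition 1.1.** A **tap** of $G\le S_{\mathbb N}\times S_{\mathbb M}$ is an orbit of $G$ on $\mathbb N\times\mathbb M$. Its **valency** is its maximum degree as a bipartite graph. For a set $\Omega$ of taps, $\operatorname{Aut}(\Omega)$ is the group of pairs that preserve each member of $\Omega$. The **closure** of $G$ is $\operatorname{Aut}$ of the set of all its taps, and $G$ is **closed** if it equals its closure.

The closure has the same taps as $G$. A uniquely $G$-equivariant layer exists iff $G$ is closed. We call $G$ *transitive* if it is transitive on both $\mathbb N$ and $\mathbb M$. In that case each tap is biregular, and there are at most $n$ taps.

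**Definition 1.2.** For a closed group $G$, let
$$\tau(G)=\min\{|\Omega| : \Omega\text{ is a set of taps with }\operatorname{Aut}(\Omega)=G\}.$$

**Observation 1.1.** *$\tau(G)$ is the least number of taps with nonzero weight in a uniquely $G$-equivariant layer.*

> **Example 1.1 (Regular Action).** Let $G$ act on $\mathbb N=\mathbb M=G$ by left multiplication. The taps are $\{(ha,h):h\in G\}$ for $a\in G$, and each has valency 1. Keep the taps of the identity and of a minimal generating set. The first forces the two permutations to agree. The others force this permutation to commute with right multiplication, so it lies in $G$. Hence $\tau(G)\le1+\log n$.
>
> This is the sparse design with the identity added. Some such addition is needed: for $\mathbb Z_4$ with generators $\{1,3\}$ alone, the graph is disconnected and has eight automorphisms.

## 2 Symmetry Groups of Pooled Convolutions

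We work with circular convolutions whose filters are constant along certain subspaces. Let $A$ be a finite vector space over $\mathbb F_2$ with dual $T$, and let $V$ be a finite vector space over $\mathbb F_3$. Take $\mathbb N=\mathbb M=T\times V$. The edge $((t,v),(t',v'))$ has **offset** $t'-t$.

**Definition 2.1.** The **shear** of a pair $(f,g)\in A\times V$ is the permutation
$$(t,v)\mapsto\bigl(t,\;v+(-1)^{t(f)}g\bigr).$$
For $\mathcal S\subseteq A\times V$, let $G(\mathcal S)$ be the closure of the group generated by the translations of $T\times V$ and the shears of the pairs in $\mathcal S$. Each generator acts identically on inputs and outputs. For $u\in T$ put
$$V_u=\operatorname{span}\{g:(f,g)\in\mathcal S,\ u(f)=1\}.$$
The offset $u$ **detects** a pair $(f,g)\in A\times V$ if $u(f)=1$ and $g\notin V_u$.

Let $\eta(\mathcal S)$ be the least number of offsets that together detect every detectable pair. The next result reduces the design of a layer to this covering problem.

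> **Proposition 2.1.** *The group $G(\mathcal S)$ is transitive and metabelian. Its taps are the sets of edges with difference in $\{u\}\times(e+V_u)$, for $u\in T$ and $e\in V$. The shear of $(f,g)$ preserves a tap at offset $u$ iff $u$ does not detect $(f,g)$. Moreover,*
> $$\eta(\mathcal S)\le\tau(G(\mathcal S))\le\eta(\mathcal S)+1+\log n.$$

> **Example 2.1 (Two Triangles).** Take $A=\mathbb F_2$, $V=\mathbb F_3$ and $\mathcal S=\{(1,1)\}$. The shear rotates the two copies of $\mathbb F_3$ in opposite directions, and $G(\mathcal S)=\mathbb Z_3\wr\mathbb Z_2$. There are three taps at offset 0. The single tap at offset 1 sums over the other copy.

To make $\eta$ large we use the two characteristics against each other. Fix $m\ge2$, let $\Sigma=\{1,\dots,m\}^m$, and put $D=\lfloor3\sqrt m\rfloor$. A function on strings has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ coordinates.

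**Lemma 2.2** (Barrington et al., 1994; Grolmusz, 2000). *For each $y\in\Sigma$ there are $f_y:\Sigma\to\mathbb F_2$ and $g_y:\Sigma\to\mathbb F_3$, both of degree at most $D$, whose supports intersect exactly in $\{y\}$.*

Define $G_m=G(\mathcal S)$ by the following choices:

- $A$ is the space of functions $\Sigma\to\mathbb F_2$ of degree at most $D$.
- $V$ is the space of functions $\Sigma\to\mathbb F_3$ of degree at most $2D$.
- $\mathcal S$ is the set of all pairs $(f,g)$ with disjoint supports.

Each string $y$ gives an offset $\mathrm{ev}_y\in T$, namely $f\mapsto f(y)$. These $m^m$ offsets are distinct.

> **Theorem 2.3.** *For every $y\in\Sigma$, the pair $(f_y,g_y)$ is detected by $\mathrm{ev}_y$ and by no other offset. The group $G_m$ acts on $n$ units with $\log n\le3m^{12\sqrt m}$, and*
> $$m^m\le\tau(G_m)\le m^m+1+\log n.$$

**Corollary 2.4.** *There is a constant $c>0$ such that, for every large $n$, some closed transitive metabelian group $G$ on at most $n$ inputs and outputs satisfies*
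$$\tau(G)\ge\exp\left(c\,\frac{(\log\log n)^2}{\log\log\log n}\right)=(\log n)^{\omega(1)}.$$

So no design achieves unique equivariance for all closed transitive actions with polylogarithmically many taps.

**Multiple Layers and Channels.** Depth and width do not help on this index set. Consider a network in which every channel is a copy of $T\times V$ and every channel-to-channel matrix is $G_m$-invariant. Let the activations be pointwise and the biases constant on each channel. If no layer uses the offset $\mathrm{ev}_y$, then every layer commutes with the shear of $(f_y,g_y)$, which lies outside $G_m$. A uniquely equivariant network of this kind therefore uses at least $m^m$ distinct taps.

## 3 Limits of Sparse Design

Section 3.1 gives a design for all closed actions. Section 3.2 shows what a stronger lower bound would imply. Section 3.3 considers the cost of finding the best design.

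### 3.1 Pruned Design

Start with all taps of a closed group $G$. Examine each once, from largest to smallest, and delete it if the remaining taps still have automorphism group $G$. Call the result the **pruned design**.

> **Theorem 3.1.** *Let $G$ be closed and transitive, and let the taps of its pruned design have valencies $d_1,\dots,d_s$. Then*
> $$\sum_{i=1}^s\frac1{d_i}\le67\log n\qquad\text{and}\qquad s\le100\,n^{1/3}\log n.$$

**Corollary 3.2.** *Let $G$ be closed, with $P$ orbits on inputs, $Q$ orbits on outputs, and all taps of valency at most $d$. Then*
$$\tau(G)\le100\,PQ\,\min\{d,n^{1/3}\}\log n.$$

An action that is free on both sides has $d=1$, and we recover the $O(PQ\log n)$ size of the original sparse design. The same order holds for any bounded valency. By Corollary 2.4, the factor $\min\{d,n^{1/3}\}$ cannot be replaced by any power of $\log n$.

### 3.2 Private Retrieval

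In one-round two-server *private information retrieval* (Chor et al., 1998), two servers hold the same string $z\in\{0,1\}^s$. A user who wants $z_i$ sends one query to each server, and must recover $z_i$ from the answers with probability at least $2/3$. The distribution of each query alone must not depend on $i$.

> **Theorem 3.3.** *Every closed transitive group $G$ gives such a protocol for strings of length $\tau(G)$, with $O(\log n)$ bits of communication.*

The user picks a random edge of the $i$th tap and sends one endpoint to each server. The servers apply a permutation that depends on $z$, and the user checks whether the edge has left the tap.

> **Example 3.1 (The Groups $G_m$).** With $s=m^m$, the communication is $2^{O(\sqrt{\log s\log\log s})}$. This is the bound of Dvir & Gopi (2016).

A recent preprint lowers the communication to $2^{O((\log\log s)^2)}$ (arXiv:2612.15483, Theorem 22). We do not know whether that protocol can be realized by a transitive group. By Theorem 3.3, a family with $\tau(G)\ge\exp((\log n)^\varepsilon)$ would give polylogarithmic communication for infinitely many $s$, improving even on that bound. A family with $\tau(G)\ge n^\varepsilon$ would give communication $O(\log s)$.

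### 3.3 Finding the Sparsest Design

For a regular action, minimizing the design of Example 1.1 means finding a smallest generating set. This takes time polynomial in $n$ (Lucchini & Thakkar, 2024). For a general action, a proposed design can still be *checked* in quasi-polynomial time by graph isomorphism testing (Babai, 2016). Finding the best one is harder.

> **Theorem 3.4.** *Suppose an algorithm computes $\tau(G)$ in time $2^{(\log n)^{O(1)}}$ from the list of all taps of a closed transitive metabelian group $G$. Then every problem in NP can be solved in time $2^{\nu^{o(1)}}$ on inputs of length $\nu$. In particular, the exponential time hypothesis fails.*

## 4 Conclusion

The logarithmic size of the sparse design extends to actions of bounded valency. It fails for general actions, even for convolutions on $\mathbb Z_2^a\times\mathbb Z_3^b$. The worst case over closed transitive actions lies between
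$$\exp\bigl(\Omega((\log\log n)^2/\log\log\log n)\bigr)\quad\text{and}\quad O(n^{1/3}\log n).$$
We have not closed this gap, and the lower bound is asymptotic: the groups $G_m$ are far larger than any practical layer. Theorem 3.3 shows that a polynomial lower bound would also give two-server retrieval with logarithmic communication.

## A Proofs

**Proof of Observation 1.1.** If $\operatorname{Aut}(\Omega)=G$, give the taps of $\Omega$ distinct nonzero weights and all other edges weight zero. Conversely, suppose $W$ has symmetry group $G$. Then $W$ is constant on taps. If $\Omega$ is the set of its nonzero taps, then $\operatorname{Aut}(\Omega)$ contains $G$ and preserves $W$, so it equals $G$. ∎

**Proof of Proposition 2.1.**

**I) Taps.** Translations preserve the difference $(u,e)$ of an edge, and are transitive on the edges with a given difference. Apply the shear of $(f,g)$ to an edge that starts at $(t,v)$. The offset $u$ is unchanged. If $u(f)=0$, so is $e$. If $u(f)=1$, then $e$ changes by $-2(-1)^{t(f)}g=(-1)^{t(f)}g$. Hence the orbits are the stated sets. The same computation shows that a shear preserves a tap at offset $u$ iff $u$ does not detect its pair. Note that $V_0=0$.

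**II) Lower bound.** Suppose $\operatorname{Aut}(\Omega)=G(\mathcal S)$. The shear of a detectable pair lies outside $G(\mathcal S)$, so it moves some tap of $\Omega$. The offset of that tap detects the pair. Thus $|\Omega|\ge\eta(\mathcal S)$.

**III) Upper bound.** Let $\Omega_0$ consist of:

- the tap with difference $(0,0)$;
- the taps with difference $(0,e)$, for $e$ in a basis of $V$;
- one tap at each offset in a basis of $T$.

Then $|\Omega_0|\le1+\log n$. The first tap forces an automorphism to apply the same permutation $\pi$ on both sides. The second family forces $\pi$ to commute with translations by $V$, so $\pi(t,v)=(\rho(t),v+c(t))$. The third forces $\rho(t+u)=\rho(t)+u$ for all $u$. Therefore
$$\pi(t,v)=(t+t_0,\;v+c(t)).$$
All maps of this form make up a metabelian group, which contains $G(\mathcal S)$.

Since $|T|$ is invertible in $\mathbb F_3$, the characters $t\mapsto(-1)^{t(f)}$ form a basis of the functions $T\to\mathbb F_3$. Write $c(t)=\sum_{f\in A}(-1)^{t(f)}\hat c_f$ with $\hat c_f\in V$. Then
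$$c(t+u)-c(t)=\sum_{f:\,u(f)=1}(-1)^{t(f)}\hat c_f.$$
The map $\pi$ preserves a tap at offset $u$ iff this expression lies in $V_u$ for all $t$. By independence of the characters, applied in $V/V_u$, this holds iff $u$ detects none of the pairs $(f,\hat c_f)$.

Now add to $\Omega_0$ one tap at each of $\eta(\mathcal S)$ offsets that detect all detectable pairs. If $\pi$ preserves these taps too, then no pair $(f,\hat c_f)$ is detectable. So $\pi$ preserves every tap and lies in $G(\mathcal S)$. ∎

**Proof of Lemma 2.2.** Let $q$ be a power of a prime $p$. For every integer $w\ge0$,
$$\sum_{k<q}(-1)^k\binom wk\equiv[\,q\mid w\,]\pmod p.\tag{1}$$
Indeed, the left side is the sum of the coefficients of $(1-X)^w$ reduced modulo $X^q$. Since $(1-X)^q\equiv1$ modulo $(p,X^q)$, it depends only on $w\bmod q$. It equals 1 at $w=0$, and $(1-1)^w=0$ for $0<w<q$.

Let $w$ be the Hamming distance from $x$ to $y$. Then
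$$\binom wk=\sum_{|J|=k}\ \prod_{j\in J}[x_j\ne y_j]$$
has degree at most $k$ in $x$. By (1), $[q\mid w]$ has degree less than $q$ over $\mathbb F_p$.

Let $q_2$ and $q_3$ be the least powers of 2 and 3 that exceed $\sqrt m$. Both are at most $3\sqrt m$. Put $f_y=[q_2\mid w]$ and $g_y=[q_3\mid w]$. Both are nonzero iff $q_2q_3\mid w$. As $q_2q_3>m\ge w$, this happens iff $x=y$. ∎

**Proof of Theorem 2.3.**

**I) The offsets $\mathrm{ev}_y$ suffice.** If $(f,g)\in\mathcal S$ and $f(y)=1$, then $g(y)=0$. So every member of $V_{\mathrm{ev}_y}$ vanishes at $y$. Hence $\mathrm{ev}_y$ detects every pair whose supports both contain $y$, including $(f_y,g_y)$. A pair with disjoint supports lies in $\mathcal S$ and is never detected. Thus $\eta(\mathcal S)\le m^m$.

**II) No other offset replaces $\mathrm{ev}_y$.** Suppose $u$ detects $(f_y,g_y)$, so that $u(f_y)=1$ and $g_y\notin V_u$. A *cylinder* is a set $C\subseteq\Sigma$ defined by prescribing at most $D$ coordinates. Its indicator $1_C$ has degree at most $D$ over both fields, and these indicators span $A$.

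We claim that $u(1_C)=0$ whenever $y\notin C$. Suppose instead that $u(1_C)=1$, and write
$$g_y=(1-1_C)\,g_y+1_C\,g_y.\tag{2}$$
Both terms lie in $V$. The first has support disjoint from $C$, and $u(1_C)=1$, so it lies in $V_u$. The second has support disjoint from that of $f_y$, because $y\notin C$. Since $u(f_y)=1$, it also lies in $V_u$. Hence $g_y\in V_u$, a contradiction.

If $y\in C$, the complement of $C$ is a disjoint union of cylinders that miss $y$, so $u(1_C)=u(1)$. In both cases $u(1_C)=u(1)\,1_C(y)$. Since $u\ne0$, we get $u=\mathrm{ev}_y$. Therefore $\eta(\mathcal S)=m^m$, and Proposition 2.1 gives the bounds on $\tau$.

**III) Size.** The functions of degree at most $k$ on $\Sigma$ form a space of dimension at most $m^{2k}$. Hence
$$\log n\le m^{2D}+m^{4D}\log3\le3m^{12\sqrt m}.\qquad∎$$

**Proof of Corollary 2.4.** Take the largest $m$ with $3m^{12\sqrt m}\le\log n$. Then $\log\log n=\Theta(\sqrt m\log m)$ and $\log\log\log n=\Theta(\log m)$. The claim follows from
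$$\log\tau(G_m)\ge m\log m=\frac{(\sqrt m\log m)^2}{\log m}.\qquad∎$$

Theorems 3.1 and 3.3 rest on the following lemma.

**Lemma A.1.** *Let $R_1,\dots,R_s$ be the pruned design of a closed group $G$. There are groups $H_z\le S_{\mathbb N}\times S_{\mathbb M}$, for $z\in\{0,1\}^s$, with the following property. For any edge $e\in R_i$ and a uniform $h\in H_z$, the probability that $he\notin R_i$ is $0$ if $z_i=0$, and at least $1/2$ if $z_i=1$.*

**Proof.** Let $\Omega_i$ be the set of taps present when $R_i$ was examined, and put $K_i=\operatorname{Aut}(\Omega_i\setminus\{R_i\})$. This group contains $G$ and preserves $R_j$ for all $j\ne i$. Since $R_i$ was kept, $K_i\ne G=\operatorname{Aut}(\Omega_i)$, so $K_i$ does not preserve $R_i$.

The $K_i$-orbit containing $R_i$ is a union of taps, and therefore contains a second tap $R'$. This tap is not $K_i$-invariant, so it is not in $\Omega_i$. It was thus deleted earlier, and $|R'|\ge|R_i|$.

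Let $H_z$ be generated by $G$ and the groups $K_i$ with $z_i=1$. If $z_i=0$, it preserves $R_i$. If $z_i=1$, then $he$ is uniform on an orbit of size at least $2|R_i|$. ∎

**Proof of Theorem 3.1.** Choose $z\in\{0,1\}^s$ uniformly, and then $h\in H_z$ uniformly.

**I) The sum of inverse valencies.** Let $\Pi_h$ and $\Pi'_h$ be the permutation matrices of $h$ on inputs and outputs. Then
$$\psi_h=\bigl(\Pi_h/\sqrt{2N},\ \Pi'_h/\sqrt{2M}\bigr)$$
is a unit vector in $\mathbb R^{N\times N}\oplus\mathbb R^{M\times M}$, a space of dimension at most $n^3$. Let $\rho_z$ be the average of $\psi_h\psi_h^{\mathsf T}$ over $H_z$.

Fix $i$. Let $R_i$ have degree $a$ at each input and $b$ at each output, so that $|R_i|=Na=Mb$. Let $B$ be its $N\times M$ adjacency matrix divided by $\sqrt{ab}$. Then $\|B\|_{\rm op}=1$ and $\|B\|_F^2=|R_i|/(ab)$. Define the symmetric operator
$$O_i(U,U')=(BU'B^{\mathsf T},\ B^{\mathsf T}UB).$$
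If $h$ keeps a fraction $\theta$ of the edges of $R_i$ inside $R_i$, then
$$\langle\psi_h,O_i\psi_h\rangle=\frac1{\sqrt{NM}}\sum_{\alpha,\beta}B_{\alpha,\beta}B_{h\alpha,h\beta}=\frac\theta{\sqrt{ab}},$$
and
$$\|O_i\psi_h\|^2\le\|B\|_F^2\left(\frac1{2M}+\frac1{2N}\right)=\frac{a+b}{2ab}.$$

Let $Y_i$ be the outcome of measuring $O_i$ on $\rho_z$ (see Appendix B). By Lemma A.1, its conditional means given $z_i=0$ and $z_i=1$ differ by at least $1/(2\sqrt{ab})$. Its second moment is at most $(a+b)/(2ab)$. Fact B.2 gives
$$I(z_i;Y_i)\ge\frac1{16(a+b)}\ge\frac1{32d_i}.$$
By Fact B.1, $\sum_i1/d_i\le96\ln n\le67\log n$.

**II) Taps of large valency.** Let $J=\{i:d_i>n^{1/3}\}$ and $k=\lceil n^{1/3}\rceil$. For $i\in J$, the density of $R_i$ is $\mu=a/M=b/N\ge n^{-2/3}$.

Independently of $(z,h)$, sample $k$ inputs and $k$ outputs uniformly with replacement. Let $Z$ count the sampled input–output pairs that lie in $R_i$. Biregularity makes the $k^2$ indicators pairwise independent, so $\operatorname{Var}Z\le\mathbb EZ$. Since $\mathbb EZ=k^2\mu\ge1$,
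$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z^2]}\ge\frac12.$$

Put $\hat z_i=1$ if some sampled edge of $R_i$ leaves $R_i$ under $h$, and $\hat z_i=0$ otherwise. By Lemma A.1, the event $\hat z_i=1$ implies $z_i=1$, and it has probability at least $1/8$. So $z_i$ has at most $7/8$ bits of entropy given $\hat z_i$.

All the $\hat z_i$ are determined by the sample and its image under $h$. The sample is independent of $z$, and its image has at most $2k\log n$ bits of entropy. Hence
$$|J|\le2k\log n+\tfrac78|J|,$$
which gives $|J|\le32n^{1/3}\log n$. By part I, at most $67n^{1/3}\log n$ indices lie outside $J$. ∎

**Proof of Corollary 3.2.** For each input orbit and each output orbit, apply Theorem 3.1 to the closure of the induced action. If the resulting design is empty, keep one tap instead. Take the union of these $PQ$ designs. An automorphism of the union preserves the endpoint sets of each tap, and so preserves every orbit of units. It then preserves every tap between each pair of orbits, and hence lies in $G$. ∎

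**Proof of Theorem 3.3.** Assume $\tau(G)\ge1$. The pruned design has $s$ taps with $\tau(G)\le s\le n$, so it suffices to handle strings of length $s$.

Put $r=\lceil18\ln(2s)\rceil$. For a given $z$, draw $h_1,\dots,h_r$ independently and uniformly from $H_z$. If $z_i=1$, each $h_j$ moves an expected fraction at least $1/2$ of $R_i$ out of $R_i$. By Hoeffding's inequality, the average of these $r$ fractions is below $1/3$ with probability at most $e^{-r/18}\le1/(2s)$. So some list $h_1,\dots,h_r$ has average at least $1/3$ for all $i$ with $z_i=1$. Fix one such list for each $z$ as part of the protocol.

The user chooses $j\in\{1,\dots,r\}$ and $(\alpha,\beta)\in R_i$ uniformly. The queries are $(j,\alpha)$ and $(j,\beta)$. Each is uniform, because $R_i$ is biregular. The servers return $h_j\alpha$ and $h_j\beta$.

Run three independent copies in parallel, and output 1 iff some returned edge lies outside $R_i$. The output is always correct when $z_i=0$. When $z_i=1$, it is wrong with probability at most $(2/3)^3<1/3$. The communication is $O(\log n+\log r)=O(\log n)$. ∎

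**Proof of Theorem 3.4.** We reduce from minimum vertex cover in graphs of maximum degree 3, which is NP-hard (Garey et al., 1976). Given such a graph $\Lambda_0$ on $\nu$ vertices, let $\Lambda$ consist of $\nu$ disjoint copies. Write $E$ for its edge set and $\mathrm{vc}$ for the size of a smallest vertex cover.

**I) The group.** Take the least $m\ge2$ with $m^m\ge\nu^2$, and give each vertex $i$ a distinct name $x_i\in\Sigma$. Greedily choose colors $\gamma(i)\in\{1,\dots,10\}$ so that vertices at distance 1 or 2 have different colors.

For each edge $ij$, with $\gamma(i)<\gamma(j)$, introduce two *constraints* on an $\mathbb F_2$-valued function $f$ of the vertices:
$$\kappa^{=}_{ij}:\ f(i)=f(j),\qquad\qquad\kappa^0_{ij}:\ f(i)=f(j)=0.$$
The *label* of a constraint is its type together with $(\gamma(i),\gamma(j))$. By the choice of colors, distinct constraints with the same label share no vertex. Encode a constraint as the string $(\text{label},x_i,x_j)$ of length $2m+1$. Define:

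- $A$ is the $\mathbb F_2$-span of the *basic* functions $i\mapsto[\gamma(i)=\gamma_0]\,1_C(x_i)$, for colors $\gamma_0$ and cylinders $C$.
- $V$ is the space of $\mathbb F_3$-valued functions of degree at most $4D+2$ on the encoded constraints.
- $\mathcal S$ is the set of pairs $(f,g)$ such that $f$ satisfies every constraint in the support of $g$.

Counting spanning functions gives $\log n\le m^{O(\sqrt m)}=\nu^{o(1)}$. There are $n$ pairs $(f,g)$, so the taps of $G(\mathcal S)$ can be listed in time polynomial in $n$ and $\nu$. We show that
$$\eta(\mathcal S)=|E|+\mathrm{vc}(\Lambda).\tag{3}$$

**II) Upper bound in (3).** Take the offsets $\mathrm{ev}_i+\mathrm{ev}_j$ for $ij\in E$, and $\mathrm{ev}_i$ for $i$ in a smallest vertex cover. A detectable pair $(f,g)$ is not in $\mathcal S$. So $f$ violates some constraint $\kappa$ with $g(\kappa)\ne0$, say on the edge $ij$.

If $f(i)\ne f(j)$, put $u=\mathrm{ev}_i+\mathrm{ev}_j$. Otherwise $\kappa=\kappa^0_{ij}$ and $f(i)=f(j)=1$, and we let $u$ be evaluation at an end of $ij$ in the cover. In both cases $u(f)=1$, and every $f'$ with $u(f')=1$ violates $\kappa$. Thus all of $V_u$ vanishes at $\kappa$, and $u$ detects $(f,g)$.

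**III) Lower bound in (3).** For a vertex $i$, define $F_i\in A$ by
$$F_i(i')=[\gamma(i')=\gamma(i)]\,f_{x_i}(x_{i'}).$$
For a constraint $\kappa$ on $ij$, define $g_\kappa$ at a constraint $\kappa'$ on $i'j'$ by
$$g_\kappa(\kappa')=[\kappa'\text{ has the label of }\kappa]\;g_{x_i}(x_{i'})\,g_{x_j}(x_{j'}).$$
It has degree at most $2D+1$, and $g_\kappa(\kappa)\ne0$. We also have:

$(*)$ If $\kappa'\ne\kappa$ and $g_\kappa(\kappa')\ne0$, then $F_i$ and $F_j$ vanish at both ends of $\kappa'$.

Indeed, the colors give $F_i(j')=0$. If $F_i(i')=1$, then Lemma 2.2 gives $i'=i$, so two distinct constraints with the same label share a vertex. The argument for $F_j$ is the same.

By the argument of part II, the two pairs $(F_i,\,g_{\kappa^=_{ij}})$ and $(F_i+F_j,\,g_{\kappa^0_{ij}})$ are detectable. Suppose $u$ detects one of them, and call that pair $(F,g_\kappa)$.

Let $f$ be a basic function that vanishes at $i$ and $j$. Let $\chi$ be the indicator of the constraints at an end of which $f$ is nonzero. It depends on at most $2D+1$ coordinates, and $\chi(\kappa)=0$. The pair $(f,(1-\chi)g_\kappa)$ lies in $\mathcal S$, and by $(*)$ so does $(F,\chi g_\kappa)$. If $u(f)=1$, then $g_\kappa\in V_u$ as in (2), a contradiction. So $u(f)=0$.

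A basic function that equals 1 at $i$ differs from the indicator of the color class of $i$ by a sum of basic functions that vanish at $i$ and $j$. The same holds for $j$. Hence $u=\lambda_i\mathrm{ev}_i+\lambda_j\mathrm{ev}_j$ for some $\lambda_i,\lambda_j\in\mathbb F_2$.

- For the first pair, $\lambda_i=u(F_i)=1$. The constant function 1 satisfies all equality constraints, so $(1,g_\kappa)\in\mathcal S$, which forces $u(1)=0$. Thus $u=\mathrm{ev}_i+\mathrm{ev}_j$.
- For the second pair, $\lambda_i+\lambda_j=u(F_i+F_j)=1$. Thus $u$ is $\mathrm{ev}_i$ or $\mathrm{ev}_j$.

The offsets $\mathrm{ev}_i$ for vertices and $\mathrm{ev}_i+\mathrm{ev}_j$ for edges are pairwise distinct, because basic functions recover the color and name of each vertex involved. A detecting set therefore contains all $|E|$ edge offsets and the vertex offsets of a cover. This proves (3).

**IV) Conclusion.** For large $\nu$ we have $1+\log n<\nu$. Proposition 2.1 and (3) then give
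$$\mathrm{vc}(\Lambda_0)=\left\lfloor\frac{\tau(G(\mathcal S))-|E|}{\nu}\right\rfloor.$$
The assumed algorithm computes this in time $2^{\nu^{o(1)}}$. Polynomial-time reductions preserve such a bound. ∎

## B Background on Information

Mutual information $I$ is measured in nats. A *density matrix* is a positive semidefinite matrix of trace 1. *Measuring* a symmetric operator $O$ on a density matrix $\rho$ returns the eigenvalue $\lambda$ with probability $\operatorname{tr}(\rho E_\lambda)$, where $E_\lambda$ projects onto its eigenspace. The outcome has mean $\operatorname{tr}(\rho O)$ and second moment $\operatorname{tr}(\rho O^2)$.

**Fact B.1** (Holevo, 1973; Nayak, 1999). *Let $z$ be uniform on $\{0,1\}^s$, and let $\rho_z$ be density matrices of dimension $L$. For each $i$, let $Y_i$ be the outcome of measuring an operator $O_i$, not depending on $z$, on a copy of $\rho_z$. Then $\sum_iI(z_i;Y_i)\le\ln L$.*

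This is the information form of the random access code bound. Holevo's theorem bounds $I(z_i;Y_i)$ by the quantum mutual information between $z_i$ and the state. Since the bits are independent, strong subadditivity bounds the sum of these terms by the mutual information between $z$ and the state. That is at most $\ln L$.

**Fact B.2.** *Let $\zeta$ be a uniform bit, and let $Y$ take finitely many real values, with $\mathbb E[Y^2]\le v$. If the two conditional means of $Y$ differ by at least $\Delta>0$, then $I(\zeta;Y)\ge\Delta^2/(8v)$.*

To see this, put $\delta=\Pr[\zeta=0\mid Y]-\Pr[\zeta=1\mid Y]$. Pinsker's inequality gives $I(\zeta;Y)\ge\mathbb E[\delta^2]/2$. The conditional means differ by $2|\mathbb E[Y\delta]|$, which is at most $2\sqrt{v\,\mathbb E[\delta^2]}$ by Cauchy–Schwarz.
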